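# It takes four to reroll: When adaptive sampling beats Best-of-N for free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejection Sampling (RS) is at least as accurate as Best-of-N (BoN) at equal expected compute whenever the verifier's ROC curve is concave. But RS needs a threshold matched to each query's unknown score distribution. We determine when its advantage is *free*: available within a fixed budget, and without losing to BoN on any score distribution. For one query it is not. We find the exact accuracy frontier of all adaptive resampling methods, and it shows that BoN is optimal on every query among methods that always keep their expected budget. For queries that share a budget and an average ROC curve, a Stein phenomenon appears as $N$ grows. Under a mild regularity condition, a free improvement over BoN exists **if and only if there are at least four queries**. In large batches the whole advantage is free. A scheduler with a hard budget, no labels and no supplied threshold asymptotically never loses to BoN, yet approaches optimally tuned RS whenever the queries' score distributions agree.

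## 1 Introduction

A standard way to spend compute at test time is to sample many answers from a language model and let a verifier choose one [2]. BoN draws a fixed number of answers. RS draws until a score clears a threshold. Dorner, Chen, Cruz and Yang [1] expressed the accuracy of both through the verifier's ROC curve and proved that RS wins at equal expected compute when that curve is concave. For smooth curves and large budgets, the difference is worth a factor of two in compute.

This comparison gives RS the right threshold for each query. Dorner et al. point out that a common threshold can make RS run indefinitely on some queries. Their capped variant often helps, but sometimes loses to BoN, and they name the analysis of such hybrids and of aggregate performance as open directions. Other adaptive methods fit or learn a model of the score distribution [3–6]. BoN needs no such model, since its cost and accuracy are unchanged by any increasing transformation of the scores.

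We ask whether one can keep this robustness and still collect the gains of adaptivity. Call a method *safe* if it respects BoN's total budget and, as $N\to\infty$, loses at most a vanishing fraction of BoN's remaining error on all score distributions. Our results are:

- **One query.** We determine the best accuracy at a given expected cost and worst-case expected cost. Capped RS attains it for all concave ROC curves at once. When the two costs are equal, BoN is optimal (Theorem 1).
- **The critical batch size is four.** With at most three queries, no safe method improves on BoN by a constant fraction on any instance (Theorem 2). With four, an explicit two-round method does (Theorem 3).
- **Large batches.** A safe method can compete with capped RS at the best common threshold in hindsight (Theorem 4). When score distributions agree, it approaches optimally tuned RS (Corollary 1).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats one query and Section 5 treats batches. All proofs are in Appendix B.

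## 2 Related work

**Best-of-N and Rejection Sampling.** We build on the ROC analysis of [1]. Mukherjee et al. [8] study ROC curves under a coverage constraint. Sriraman and Block [9] prove that BoN attains optimal worst-case win-rate regret. For a known score distribution, the optimality of threshold rules is classical [10]. Correa et al. [11] prove worst-case limits for stopping without recall when the distribution is unknown. Theorem 1 instead gives an exact bound on each instance.

**Adaptive allocation.** Damani et al. [3] and Raman et al. [4] divide a budget among prompts using estimated gains. Kalayci et al. [5] and Jacobson et al. [6] derive stopping rules from fitted score distributions.

The closest work is by Bae [7], who finds the minimax value of shared-budget allocation when outcome laws are known up to location. In particular, equal allocation is minimax for exponential outcomes of equal scale. Bae also gives a guarded rule that is never worse than equal allocation of *half* the budget, and reports simulated gains from pooling when the locations cluster. Minimaxity leaves open whether equal allocation can be dominated. We settle this question at large budgets for arbitrary score distributions. Our guard is against the *full* budget, and the clustering need not be known in advance.

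**Admissibility.** The usual estimator of a normal mean is inadmissible exactly in dimension three and higher [12, 13]. Our lower bound adapts Blyth's method [14] and Brown's link between admissibility and recurrence [15]. Our four-query rule borrows its form from shrinkage estimators of Poisson means [16, 17], and our large-batch rule uses Robbins's compound-decision idea [18]. Whether uniform allocation can be dominated has also been studied for error exponents in best-arm identification, where the answer changes between two and three arms [19, 20].

## 3 Formal setup

Fix a generator and a verifier. For a given query, each independently sampled answer has a score $S\in(0,1)$ and an unobserved correctness label $y\in\{0,1\}$. We assume that ties have probability zero. Our constructions only compare scores, so they also apply after random tie-breaking.

Write $S=Q(U)$, where the *rank* $U$ is uniform and $Q:(0,1)\to(0,1)$ is strictly increasing. We call $Q$ the *score scale*. Let
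$$\eta(u)=P[y=1\mid U=u],\qquad \pi=\int_0^1\eta .$$
Accepting the ranks above $u$ gives true and false positive rates $T,F$ with
$$\pi T=\int_u^1\eta,\qquad (1-\pi)F=\int_u^1(1-\eta).$$
Thus $\eta$ carries the same information as the base accuracy and ROC curve together, and we refer to it as the *curve*. The ROC slope is $(1-\pi)\eta/(\pi(1-\eta))$, so concavity means that $\eta$ is non-decreasing. We assume this throughout, and take $\eta$ right-continuous and non-constant. The curve places no restriction on the scale.

### 3.1 Algorithms and their error

An algorithm draws answers sequentially, observes their scores, may randomize, and returns one of them. It does not observe ranks or labels. Our lower bounds allow it to know $\eta$.

The limiting accuracy of BoN is $\eta(1):=\lim_{u\uparrow1}\eta(u)$. If the returned answer has rank $U^*$, the algorithm falls short of this ceiling by its *excess error*
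$$\mathcal E=\eta(1)-\mathbb E\,\eta(U^*)=\int_{(0,1)}P[U^*<u]\,d\eta(u).\tag{1}$$
For BoN this equals $\operatorname{Err}(N)$, where
$$\operatorname{Err}(x)=\int_{(0,1)} u^x\,d\eta(u),\qquad x\ge0.$$
This is the mixture formula of [1] in rank coordinates. Returning the highest-scoring answer drawn is always best, so we assume that every algorithm does so.

**Capped RS** with threshold $z$ and cap $M$ stops at the first score above $z$, or after $M$ draws. If $P[S>z]=p$, its expected cost is $\sum_{i=0}^{M-1}(1-p)^i$.

**A scheduler** handles $m$ queries with scales $\mathbf Q=(Q_1,\dots,Q_m)$. It adaptively chooses which query to sample next. It draws $\tau_q\ge1$ answers for query $q$, subject to the hard budget $\sum_q\tau_q\le mN$.

## 4 A Single Query

The *truncation* of a scale at $u\in(0,1]$ is $Q^u(v)=Q(uv)$. It describes a generator whose best $1-u$ fraction of answers has been removed. Truncation links an algorithm's accuracy on one query to its cost on others.

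**Lemma 1.** *If an algorithm stops almost surely on $Q$, and $\tau$ is its number of draws, then*
$$P_Q[U^*<u]=\mathbb E_{Q^u}[u^\tau]\qquad(0<u<1),$$
*with $u^\infty=0$. The same holds for query $q$ under a scheduler, with $\tau=\tau_q$ and only $Q_q$ truncated.*

**Theorem 1.** *Suppose an algorithm has expected cost $C<\infty$ on $Q$, and expected cost at most $M\in\mathbb N\cup\{\infty\}$ on every truncation of $Q$. Then on $Q$,*
$$\mathcal E\ \ge\ \int\max\{u^M,\ 1-C(1-u)\}\,d\eta(u).\tag{2}$$
*Capped RS with cap $M$ and expected cost $C$ attains equality for every $\eta$.*

Both statements are proved in Appendix B.1. At $M=\infty$, the theorem recovers the optimality of RS. At $C=M=N$, it says that an algorithm with expected cost at most $N$ on all scales *never* beats BoN, on any query. Between these extremes, the capped heuristic of [1] is exactly optimal.

## 5 A Batch of Queries

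A batch can overspend on one query and recover the cost on another. We give its queries arbitrary scales and a common curve $\eta$. Since accuracy is linear in $\eta$, this includes queries with different difficulties and ROC curves, provided their unobserved curves have mean $\eta$ and are drawn independently of the scales. Section 5.4 shows that some assumption of this kind is needed.

We measure error relative to BoN:
$$R_q(\mathbf Q)=\frac{\mathcal E_q}{\operatorname{Err}(N)},\qquad R(\mathbf Q)=\frac1m\sum_qR_q(\mathbf Q).$$
Let $\alpha(x)=-d\log\operatorname{Err}(x)/d\log x$ be the local exponent of the BoN scaling curve.

**Definition 1.** *For $\Gamma\ge1$, a curve is $\Gamma$-regular at $N$ if $\alpha(x)\le\Gamma$ for $0<x\le N$ and $\alpha(N)\ge1/\Gamma$.*

Regularity says that BoN is still improving, at no more than a polynomial rate. If $\eta(1)-\eta(1-v)\sim cv^a$ with $a,c>0$, then $\alpha(x)\to a$, and one $\Gamma$ works for all large $N$. A twice continuously differentiable ROC curve with $T(0)=0$ and $T''(0)<0$ has $a=1$. A perfect verifier is regular when $-N\log(1-\pi)\in[1/\Gamma,\Gamma]$. We fix $\Gamma$ from now on.

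**Definition 2.** *A sequence of schedulers, one for each $N$, is safe if $R\le1+o(1)$ as $N\to\infty$, uniformly over all scales and all regular curves.*

The batch size is fixed in this limit. With $o(N)$ additional samples, safety becomes the exact inequality $R\le1$ (Appendix B.2).

To apply Lemma 1, set $t_q=\tau_q/N$ and call $h=-N\log u$ the *depth* of the truncation at $u$. Let $\nu$ be the law of $h$ under the probability measure $u^Nd\eta(u)/\operatorname{Err}(N)$. Writing $\mathbf Q^{q,h}$ for the batch with query $q$ truncated at depth $h$, we obtain
$$R_q(\mathbf Q)=\int\mathbb E_{\mathbf Q^{q,h}}\big[e^{-h(t_q-1)}\big]\,\nu(dh).\tag{3}$$

### 5.1 Small-batch Regime

With two or three queries, a gain on one instance forces a loss on another that does not shrink with $N$.

**Theorem 2.** *Let $m\le3$ and $\gamma\in(0,1)$. There is $\varepsilon=\varepsilon(\gamma,\Gamma)>0$ such that for every $N$, every regular curve and every scheduler,*
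$$\inf_{\mathbf Q}R(\mathbf Q)<1-\gamma\quad\Longrightarrow\quad\sup_{\mathbf Q}R(\mathbf Q)>1+\varepsilon.$$
*In particular, every safe sequence satisfies $R\ge1-o(1)$ uniformly.*

The proof is in Appendix B.3. A heuristic explains the number three. Parametrize scales by $\theta\in\mathbb R^m$ so that truncating query $q$ subtracts $h$ from $\theta_q$, and let $g_q(\theta)=\mathbb E_\theta t_q-1$. Expanding (3) suggests that safety requires
$$2\operatorname{div}g+|g|^2\le0,$$
the inequality behind Stein's paradox. The budget confines $g$ to a hyperplane of dimension $m-1$, and nonzero solutions need $m-1\ge3$.

### 5.2 Four Queries

The heuristic does not supply an algorithm, since arbitrary scales have no observable location parameter. The following rule uses threshold counts instead.

**Stein rerolling.** Fix any threshold $z$ and a constant $A\ge1$.

1. Draw $\lceil N/2\rceil$ answers for each query $q\in\{1,2,3\}$. Let $K_q$ count its scores above $z$.
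2. Compute
$$n=\sum_{q=1}^3(K_q+A),\qquad I=\mathbb I[K_1,K_2,K_3\ge1],\qquad f_q(K)=I\,\frac{K_q+A}{n^2}.$$
3. Transfer $\lfloor Nf_q/A\rfloor$ of query $q$'s $N$ samples to query 4. Draw all remaining samples.

Since $f_q/A\le1/3$, the rule is feasible. It uses exactly $4N$ samples in two parallel rounds.

Define the *rate* of query $q$ as $\lambda_q(z)=-N\log P[S_q\le z]\in[0,\infty]$. Let $G(\lambda)=\mathbb E[I/n^2]$ for independent $K_q\sim\operatorname{Poi}(\lambda_q/2)$, with $G=0$ if a rate is infinite. Thus $G$ is positive whenever all three rates are positive and finite.

**Theorem 3.** *There are $A\ge1$ and $c,c'>0$, depending only on $\Gamma$, with the following properties.*

1. *Stein rerolling satisfies*
$$R\le1-c\,G(\lambda)+o(1)$$
*uniformly over thresholds, scales and regular curves. In particular, it is safe.*
2. *For every $m\ge5$, there is a safe sequence of schedulers that needs no supplied threshold and satisfies $R\le1-c'+o(1)$ whenever all scales are equal.*

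The proof is in Appendix B.4. A badly chosen threshold is harmless, while one that accepts with probability of order $1/N$ removes a constant fraction of the error. Theorems 2 and 3 together identify four as the critical batch size.

### 5.3 Large-batch Regime

The gain proved for four queries is small, but it can insure a much larger bet. Fix $\sigma\in(0,1)$ and $L\in\mathbb N$. Let $H_z$ be capped RS with threshold $z$, cap $LN$, and a minimum of $\lceil\sigma N\rceil$ draws, run separately on each query.

Let $\mathcal T$ be a set of regular curves known to contain $\eta$. It may be the set of all of them. Call $z$ *$\varepsilon$-good* for a batch if $H_z$ has average expected cost at most $(1-\varepsilon)N$ and relative error $R(H_z)\le1-\varepsilon$ for every curve in $\mathcal T$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and $m\ge m_0(\varepsilon,\sigma,L,\Gamma)$, there is a sequence of schedulers that uses only comparisons between sampled scores and has both properties below.*

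1. *It is safe over $\mathcal T$: $R\le1+o(1)$ uniformly over all scales and all $\eta\in\mathcal T$.*
2. *For all large $N$, every batch and every $\varepsilon$-good threshold $z$, it satisfies $R\le R(H_z)+\varepsilon$.*

If the curve is known, take $\mathcal T=\{\eta\}$. Then on every batch, however heterogeneous,
$$R\le\min\Big\{1,\ \inf_zR(H_z)+\varepsilon\Big\}+o(1),$$
where $z$ ranges over thresholds with average cost at most $(1-\varepsilon)N$.

The scheduler tests thresholds on a few queries, without labels, before committing the rest. A test alone is unsafe, because its error probability does not vanish with $N$. We therefore also run Stein rerolling on a few queries, and commit only on an event whose probability is controlled by the resulting gain. Appendix B.5 has the details.

Let $R_{\rm RS}=\int(1-N(1-u))_+\,d\eta(u)/\operatorname{Err}(N)$ be the relative error of RS tuned to expected cost $N$. For the smooth curves above, $R_{\rm RS}\to1/2$.

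**Corollary 1.** *For every $\varepsilon>0$ and $m\ge m_0(\varepsilon,\Gamma)$, there is a safe sequence of schedulers, not depending on the curve, such that $R\le R_{\rm RS}+\varepsilon$ for large $N$ whenever all scales are equal. No scheduler has $R<R_{\rm RS}$, even if it knows the scales.*

The proof is in Appendix B.6.

### 5.4 Can Every Query be Protected?

As in Stein's paradox, the guarantee concerns the average. It cannot be extended to each query, at any batch size.

**Proposition 1.** *For every $m$ and $\gamma\in(0,1)$ there is $\varepsilon=\varepsilon(m,\gamma,\Gamma)>0$ such that the following holds for every $N$, regular curve and scheduler. If $R_q(\mathbf Q)\le1-\gamma$ for some $q$ and $\mathbf Q$, then $R_r(\mathbf Q')>1+\varepsilon$ for some $r$ and $\mathbf Q'$.*

The proof is in Appendix B.7. If an adversary could secretly assign curves to queries, it could make the verifier uninformative on all but one. Average safety would then require protecting each query, which rules out a free gain.

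## 6 Discussion

On one query, the advantage of RS is paid for by possible overspending on other score distributions. Pooling a budget changes this, first at four queries, and large pools recover the full advantage.

The positive batch results are asymptotic in $N$. We have not optimized the gain in Theorem 3, our $m_0$ is not explicit, and we report no experiments. The common-curve model also excludes dependence between a query's difficulty and its score scale. Arbitrary dependence is ruled out by Proposition 1, but structured dependence, such as harder queries receiving lower scores, remains to be understood.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $Q$, $Q^u$ | Score scale and its truncation at rank $u$ |
| $\eta(u)$ | Probability that an answer of rank $u$ is correct |
| $\operatorname{Err}(N)$ | Excess error of BoN |
| $R_q$, $R$ | Excess error relative to BoN, per query and averaged |
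| $t_q$ | Draws for query $q$, divided by $N$ |
| $h$, $\nu$ | Truncation depth and its law in (3) |
| $\lambda_q(z)$ | Rate $-N\log P[S_q\le z]$ |

## B Proofs

### B.1 Proof of Lemma 1 and Theorem 1

Give each query an infinite stream of independent ranks. The event $\{\tau_q=i\}$ is determined by the first $i$ scores of query $q$, the other streams and the algorithm's random seed. The first $i$ ranks of query $q$ all lie below $u$ with probability $u^i$. Conditional on this, their scores are independent draws from $Q_q^u$. Hence
$$P_{Q_q}[\tau_q=i,\ U_q^*<u]=u^i\,P_{Q_q^u}[\tau_q=i].$$
Summing over $i$ proves the lemma.

For the theorem, Lemma 1 and Jensen's inequality give $P[U^*<u]\ge u^M$. The decision to make a draw is independent of its rank, so the expected number of drawn ranks in $[u,1)$ is $C(1-u)$. Therefore $P[U^*<u]\ge1-C(1-u)$. Substituting both bounds in (1) gives (2).

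Now consider capped RS with acceptance probability $p$. If $u\le1-p$, then $U^*<u$ occurs exactly when the first $M$ ranks are below $u$, which has probability $u^M$. If $u>1-p$, any rank in $[u,1)$ stops the algorithm. At most one such rank is drawn, so the second bound is an equality. Finally, every $C\in[1,M]$ with $C<\infty$ is attained by some $p$. ∎

### B.2 Preliminaries for batches

**Moments.** The definition of $\nu$ gives
$$\int e^{(1-s)h}\nu(dh)=\frac{\operatorname{Err}(sN)}{\operatorname{Err}(N)},\qquad \mu:=\int h\,\nu(dh)=\alpha(N).$$
For a regular curve, $\nu$ therefore belongs to the set $\mathcal V$ of probability measures on $[0,\infty)$ satisfying
$$\int e^{(1-s)h}\nu(dh)\le s^{-\Gamma}\quad(0<s\le1),\qquad \mu\ge1/\Gamma.$$
Any function bounded by a multiple of $e^{\beta h}$, with $\beta<1$, is uniformly integrable over $\mathcal V$. It follows that $\mathcal V$ is weakly compact. Jensen's inequality and $h^2\le8e^{h/2}$ give
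$$\Gamma^{-1}\le\mu\le\Gamma,\qquad \Gamma^{-2}\le\int h^2\,d\nu\le8\cdot2^\Gamma.\tag{4}$$

**Exact safety.** Adding $\lceil\delta N\rceil$ draws to each query multiplies the integrand of (3) by at most $e^{-\delta h}$. Since $t_q\le m$, this lowers $R$ by at least $\int(1-e^{-\delta h})e^{-mh}d\nu$. For $\delta\le1$ this is at least $\delta\int(1-e^{-h})e^{-mh}d\nu$, and the last integral is bounded away from zero on $\mathcal V$. So some $\delta=o(1)$ removes the $o(1)$ in Definition 2.

**Poisson limits.** Truncation at depth $h$ changes a rate $\lambda$ to $(\lambda-h)_+$. Suppose $\lambda_N\to\lambda$ in $[0,\infty]$. Then the number of exceedances in $\lceil aN\rceil$ draws converges in law to $\operatorname{Poi}(a\lambda)$. The index of the first exceedance, divided by $N$, converges to an exponential variable of rate $\lambda$. At $\lambda\in\{0,\infty\}$ these limits are the evident constants in $[0,\infty]$.

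Because $[0,\infty]$ is compact, this convergence is uniform in $\lambda$ for the continuous integrands used below, and locally uniform in $h$. Those integrands are bounded by $e^{\beta h}$ with $\beta<1$. Their integrals in (3) therefore converge uniformly over rates and over $\nu\in\mathcal V$.

**A family closed under shifts.** Both lower bounds use the following lemma.

**Lemma 2.** *Let $\gamma\in(0,1)$, $b=\log(1+\gamma/2)/(2m^2)$ and $B=[-b,0]^m$. For each $N$ and $\mathbf Q$ there are batches $\mathbf Q_\theta$, $\theta\in\mathbb R^m$, such that:*

1. *Truncating query $q$ at depth $h$ maps $\mathbf Q_\theta$ to $\mathbf Q_{\theta-h\mathbf e_q}$.*
2. *For every scheduler, query $q$ and $\theta\in B$, we have $R_q(\mathbf Q_\theta)\le(1+\gamma/2)R_q(\mathbf Q)$.*

*Proof.* The function $v\mapsto Q_q(e^{-b/N}v)$ on $(0,1]$ is bounded away from one. Extend it to a strictly increasing $\widetilde Q_q:(0,\infty)\to(0,1)$, and give query $q$ the scale $v\mapsto\widetilde Q_q(e^{\theta_q/N}v)$. Part 1 is immediate.

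For $\theta\in B$, each scale is a truncation of $Q_q$ at depth at most $2b$. Each score's law thus has density at most $e^{2b/N}$ relative to its original law. A run depends only on the first $mN$ scores of each query, so the joint density is at most $e^{2m^2b}=1+\gamma/2$. Truncations commute, so this bound also applies inside (3). ∎

The same density bound shows that expectations of bounded functions of the run are continuous in $\theta$. We abbreviate $R(\mathbf Q_\theta)$ to $R(\theta)$.

### B.3 Proof of Theorem 2

Theorem 1 covers $m=1$, so let $m\in\{2,3\}$. Suppose $R(\mathbf Q)\le1-\gamma$ and $R\le1+\varepsilon$ everywhere. By Lemma 2, $R(\theta)\le1-\gamma/2$ on $B$.

We use a case of Kober's inequality [21]. For $a_q\ge0$,
$$\sum_qa_q-m\Big(\prod_qa_q\Big)^{1/m}\le\sum_{q<r}(\sqrt{a_q}-\sqrt{a_r})^2.\tag{5}$$
For $m=2$ this is an identity. For $m=3$, put $x_q=a_q^{1/3}$. Then (5) follows from Schur's inequality and AM–GM:
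$$\sum_qx_q^3+3x_1x_2x_3\ge\sum_{q<r}x_qx_r(x_q+x_r)\ge2\sum_{q<r}(x_qx_r)^{3/2}.$$

Let $\Pi$ be the orthogonal projection onto $W=\{\theta:\sum_q\theta_q=0\}$. For $\ell>2$, define on $W$
$$\phi(x)=\min\Big\{1,\frac{(\log(\ell/|x|))_+}{\log(\ell/2)}\Big\}.$$
Since $\dim W\le2$, its energy $\delta_\ell=\int_W|\nabla\phi|^2$ tends to zero as $\ell\to\infty$. Set
$$\psi(\theta)=\mathbb I\Big[-m\le\sum_q\theta_q\le0\Big]\,\phi(\Pi\theta)^2.$$
This function has compact support and equals one on $B$. Hence
$$\int\psi\,(R-1)\,d\theta\le\varepsilon\int\psi-\frac\gamma2b^m.\tag{6}$$

For a lower bound, insert (3) and translate $\theta$ by $h\mathbf e_q$ in the $q$th term. All integrals are finite, because $\int e^h d\nu=\operatorname{Err}(0)/\operatorname{Err}(N)<\infty$. With $a_q=\psi(\theta+h\mathbf e_q)$,
$$m\int\psi\,(R-1)\,d\theta=\iint\mathbb E_\theta\Big[\sum_qa_q\big(e^{-h(t_q-1)}-1\big)\Big]d\theta\,\nu(dh).$$
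The budget gives $\sum_q(t_q-1)\le0$, so AM–GM yields $\sum_qa_qe^{-h(t_q-1)}\ge m(\prod_qa_q)^{1/m}$. The indicator in $a_q$ is the same for every $q$. By (5), the expectation is therefore at least
$$-\,\mathbb I\Big[-m\le h+\sum_q\theta_q\le0\Big]\sum_{q<r}\big(\phi(\Pi\theta+h\Pi\mathbf e_q)-\phi(\Pi\theta+h\Pi\mathbf e_r)\big)^2.$$
The indicator describes a slab of width $\sqrt m$. For $w\in W$, Cauchy–Schwarz along segments gives $\int_W(\phi(x+w)-\phi(x))^2dx\le|w|^2\delta_\ell$. Here $|w|^2=2h^2$, and there are at most three pairs. Using (4),
$$m\int\psi\,(R-1)\,d\theta\ge-48\sqrt m\,2^\Gamma\delta_\ell .$$
For $\ell$ large and then $\varepsilon$ small, this contradicts (6). Both choices depend only on $\gamma$ and $\Gamma$. ∎

### B.4 Proof of Theorem 3

By Appendix B.2, it suffices to prove $R_\infty\le1-cG(\lambda)$ for the Poisson limit $R_\infty$. If a rate is infinite, all transfers vanish in this limit and $R_\infty=1$. So assume that the rates are finite.

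**Step 1: a coupling.** Fix $h$. For $q\le3$, take independent variables
$$K_q^\circ\sim\operatorname{Poi}\big((\lambda_q-h)_+/2\big),\qquad J_q\sim\operatorname{Poi}\big(\min\{h,\lambda_q\}/2\big).$$
Then $K=K^\circ+J$ has the law of the original counts. The vector $K^{(q)}=K-J_q\mathbf e_q$ has their law after query $q$ is truncated. Truncating query 4 does not affect the counts.

Let $I$ and $n$ refer to $K$, and put
$$j=\sum_qJ_q,\qquad n_\circ=n-j\ge3A,\qquad D=\sum_q\big(f_q(K)-f_q(K^{(q)})\big).$$
By (3), $4(R_\infty-1)=\int\mathbb E[X_h]\,\nu(dh)$, where
$$X_h=\sum_{q\le3}e^{hf_q(K^{(q)})/A}+e^{-h\sum_qf_q(K)/A}-4.$$
Each $f_q(K^{(q)})$ and the sum $\sum_qf_q(K)$ are at most $I/n_\circ\le1/3$. Taylor's theorem gives
$$X_h\le-\frac hA D+\frac{2h^2e^{h/3}}{A^2}\,\frac I{n_\circ^2}.\tag{7}$$

**Step 2: conditional moments.** Given $K^\circ$ and $I=1$, the $J_q$ are independent. Each is Poisson with mean at most $h/2$, possibly conditioned to be positive. Conditioning on the first arrival of a Poisson process shows that each is stochastically dominated by $1+\operatorname{Poi}(h/2)$. Thus
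$$\mathbb E[j\mid K^\circ,I=1]\le3(1+h),\qquad \mathbb E[j^2\mid K^\circ,I=1]\le9(1+h)^2.\tag{8}$$
Let $G_h=\mathbb E[I/n_\circ^2]$. Since $1\le n/n_\circ\le1+j/(3A)$, conditional Jensen and (8) give
$$G\le G_h\le\Big(1+\frac{1+h}A\Big)^2G.\tag{9}$$

**Step 3: the first-order gain.** If $I=0$, then $D=0$. Suppose $I=1$, and note that
$$n^{-2}\ge(1-2j/n_\circ)\,n_\circ^{-2}\ge(1-j/A)\,n_\circ^{-2}.$$
If $K_q^\circ\ge1$, the mean value theorem and $n-J_q\ge n_\circ$ give
$$
\begin{aligned}
f_q(K)-f_q(K^{(q)})&=\frac{J_q}{n^2}-(K_q^\circ+A)\Big(\frac1{(n-J_q)^2}-\frac1{n^2}\Big)\\
&\ge\frac1{n_\circ^2}\Big(J_q\Big(1-\frac jA\Big)-2J_q\frac{K_q^\circ+A}{n_\circ}\Big).
\end{aligned}\tag{10}
$$
If $K_q^\circ=0$, then $f_q(K^{(q)})=0$, and
$$f_q(K)-f_q(K^{(q)})=\frac{A+J_q}{n^2}\ge\frac1{n_\circ^2}\Big(J_q\Big(1-\frac jA\Big)+A-j\Big).\tag{11}$$

*Case 1: all $K_q^\circ\ge1$.* Then $I=1$ automatically and every $\lambda_q>h$, so each $J_q$ has mean $h/2$. The ratios $(K_q^\circ+A)/n_\circ$ sum to one. Summing (10) gives
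$$\mathbb E[n_\circ^2D\mid K^\circ]\ge(3-2)\frac h2-\frac{9(1+h)^2}A.$$
The factor $3-2$ is the reason three donor queries are needed.

*Case 2: some $K_q^\circ=0$.* Summing (10) and (11) gives $n_\circ^2D\ge A-4j-j^2/A$. By (8),
$$\mathbb E[n_\circ^2D\mid K^\circ,I=1]\ge A-21(1+h)^2.$$

Together, the two cases show that $\mathbb ED\ge\beta_A(h)G_h$, where
$$\beta_A(h)=\min\Big\{\frac h2-\frac{9(1+h)^2}A,\ A-21(1+h)^2\Big\}.$$

**Step 4: integration over $h$.** Put $w_A(h)=h\beta_A(h)-2h^2e^{h/3}/A$. By (7),
$$4(R_\infty-1)\le-\frac1A\int w_A(h)G_h\,\nu(dh).$$
If $G=0$, then $G_h=0$ by (9), and we are done. Otherwise, as $A\to\infty$, (9) shows that $w_A(h)G_h/G\to h^2/2$, uniformly in $\lambda$ and locally uniformly in $h$. For all $A\ge1$, its absolute value is at most a universal constant times $(1+h)^5e^{h/3}$.

By uniform integrability and (4), there is $A=A(\Gamma)$ such that
$$\int w_A(h)G_h\,\nu(dh)\ge\frac G{4\Gamma^2}$$
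for all $\lambda$ and all $\nu\in\mathcal V$. This proves part 1 with $c=1/(16A\Gamma^2)$.

**Step 5: removing the threshold.** For $m\ge5$, run BoN on one query and use its top score as $z$. Run Stein rerolling on $\lfloor(m-1)/4\rfloor$ disjoint groups of the other queries, and BoN on the remainder. Conditioning on $z$ proves safety.

If all scales agree, all rates equal $\Lambda=-N\log U_{\max}$, which is a standard exponential variable. At least half of the queries belong to groups. Part 2 follows with $c'=\frac c2\,\mathbb E\,G(\Lambda,\Lambda,\Lambda)>0$. ∎

### B.5 Proof of Theorem 4

Constants in this proof depend only on $\varepsilon,\sigma,L,\Gamma$. We use Hoeffding's inequality [22] in the following form. The mean of $k$ variables in an interval of length $\ell$, independent or sampled without replacement, deviates from its expectation by more than $\delta$ with probability at most $2e^{-2k\delta^2/\ell^2}$.

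**Step 1: estimating the hybrid without running it.** In the Poisson limit, $H_z$ has normalized cost $t=\min\{L,\max\{\sigma,V\}\}$, where $V$ is exponential with rate $\lambda$. Its expected cost and relative error on that query are
$$\kappa(\lambda)=\mathbb E_\lambda t,\qquad r_\nu(\lambda)=\int\mathbb E_{(\lambda-h)_+}\big[e^{-h(t-1)}\big]\,\nu(dh)\le\rho:=\sigma^{-\Gamma}.$$
The map $(\lambda,\nu)\mapsto r_\nu(\lambda)$ is continuous on the compact set $[0,\infty]\times\mathcal V$. Hence $\{\kappa\}\cup\{r_\nu:\nu\in\mathcal V\}$ is compact in $C([0,\infty])$.

For eventually constant $\xi:\mathbb N_0\to\mathbb R$, the functions $\lambda\mapsto\mathbb E\,\xi(\operatorname{Poi}(\lambda))$ form the span of $1$ and the functions $\lambda^ie^{-\lambda}$. This span is dense in $C([0,\infty])$. Indeed, take a finite signed measure that annihilates it. The Laplace transform of its restriction to $[0,\infty)$ is analytic and has all derivatives zero at $1$. That restriction therefore vanishes, and testing against $1$ removes the mass at infinity.

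Consequently, there is a finite set $\Xi$ of such functions with the following property. Each $\varphi$ in the compact family has some $\xi_\varphi\in\Xi$ such that, for all large $N$ and all rates,
$$\big|\mathbb E\,\xi_\varphi(K)-\varphi(\lambda)\big|\le\varepsilon/16,\tag{12}$$
where $K$ counts exceedances in $N$ draws. We also take $N$ large enough that $\kappa$ and $r_\nu$ are within $\varepsilon/32$ of their finite-$N$ counterparts.

Let $\mathcal F$ consist of $\kappa$ and the $r_\nu$ belonging to curves in $\mathcal T$. Write $\bar\varphi(z)=\frac1m\sum_q\varphi(\lambda_q(z))$.

**Step 2: the scheduler.** Put $k=\lfloor m^{1/3}\rfloor$. Partition the queries uniformly at random into $k$ reference queries, $k^2$ insurance groups of four, $k$ test queries, and a main set $\mathcal M$.

1. Run BoN on the reference queries. Their top scores are the $k$ candidate thresholds.
2. For each candidate, run Stein rerolling with that threshold on $k$ of the insurance groups. Let $E_{\rm ins}$ be the event that some group has counts $(1,1,1)$.
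3. Run BoN on the test queries. For each candidate $z$, let $\hat\varphi(z)$ be their average of $\xi_\varphi(K)$, counting exceedances of $z$. The candidate *passes* if $\hat\varphi(z)\le1-\varepsilon/2$ for all $\varphi\in\mathcal F$.
4. If $E_{\rm ins}$ occurs and some candidate passes, *commit* to the highest passing candidate $\hat z$. Give each main query $\lceil\sigma N\rceil$ draws. Then complete $H_{\hat z}$ on them one at a time, while the main budget $|\mathcal M|N$ lasts. Without a commitment, run BoN on $\mathcal M$.

The total never exceeds $mN$.

**Step 3: accuracy of the test.** Let $\mathcal A$ consist of the identities of the reference and insurance queries, together with the reference samples. Let $E_{\rm bad}$ be the event that $|\hat\varphi(z)-\bar\varphi(z)|>\varepsilon/8$ for some candidate and some $\varphi\in\mathcal F$.

Removing $O(k^2)=o(m)$ queries changes bounded averages by an amount that vanishes with $m$. Apply Hoeffding's inequality first to the choice of test queries and then to their counts. By (12) and a union bound over the candidates and $\Xi$, for large $m$,
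$$P[E_{\rm bad}\mid\mathcal A]\le C_1ke^{-c_1k}.\tag{13}$$
Given $\mathcal A$, the events $E_{\rm bad}$ and $E_{\rm ins}$ are independent.

**Step 4: the main set.** Condition on the partition and on all samples outside $\mathcal M$. Every main query gets at least $\sigma N$ draws, so its conditional relative error is at most $\rho$.

Suppose the scheduler commits and $E_{\rm bad}$ does not occur. Then $\bar\varphi(\hat z)\le1-3\varepsilon/8$ for all $\varphi\in\mathcal F$. For large $m$, the normalized cost and relative error of $H_{\hat z}$, averaged over $\mathcal M$, are thus at most $1-\varepsilon/4$.

Query $q$ completes $H_{\hat z}$ unless the other main queries demand more than $(|\mathcal M|-L)N$ draws. That event is independent of query $q$'s stream. By Hoeffding's inequality it has probability at most $e^{-c_2m}$. The budget constraint therefore adds at most $\rho e^{-c_2m}$ to each relative error. For large $m$, the main set's average relative error is at most one.

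**Step 5: safety.** We bound the contributions to $m(R-1)$. Reference and test queries contribute zero. By Step 4, the main set contributes at most $m\rho\,P[E_{\rm ins}\cap E_{\rm bad}]$.

For an insurance group, $G$ is at least $(3+3A)^{-2}$ times the Poisson probability of counts $(1,1,1)$. Apply Theorem 3 conditionally on $\mathcal A$, and then a union bound over the groups. Together they contribute at most $-c_3P[E_{\rm ins}]+o(1)$, where $c_3=4c/(3+3A)^2$. By (13) and conditional independence,
$$m(R-1)\le P[E_{\rm ins}]\big(m\rho\,C_1ke^{-c_1k}-c_3\big)+o(1).$$
The bracket is negative for large $m$. This proves part 1.

**Step 6: finding a good threshold.** Let $z$ be $\varepsilon$-good. In the remaining steps, "with high probability" means with probability tending to one as $m\to\infty$, uniformly over instances and large $N$.

The top score of a uniformly chosen query has the continuous distribution function $\Phi(x)=\frac1m\sum_qe^{-\lambda_q(x)}$. Each summand is non-decreasing, so
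$$\frac1m\sum_q\big|e^{-\lambda_q(z')}-e^{-\lambda_q(z)}\big|=|\Phi(z')-\Phi(z)|.$$
The family $\mathcal F$ is uniformly bounded and equicontinuous in the variable $e^{-\lambda}\in[0,1]$. Hence there is $\delta\in(0,1)$ such that $|\Phi(z')-\Phi(z)|\le\delta$ implies $|\bar\varphi(z')-\bar\varphi(z)|\le\varepsilon/8$ for all $\varphi\in\mathcal F$.

Given the earlier candidates, each candidate satisfies this condition with probability at least $\delta-k/m$. With high probability one does, and we call the first such candidate $z'$. It has $\bar\varphi(z')\le1-3\varepsilon/4$ for all $\varphi\in\mathcal F$, so it passes unless $E_{\rm bad}$ occurs.

**Step 7: the insurance event occurs.** For the true curve, set
$$g(\lambda)=r_\nu(\lambda)-1+\mu\,(\kappa(\lambda)-1)\ge-1-\Gamma.$$
At $\lambda\in\{0,\infty\}$, the cost $t$ is deterministic and unchanged by truncation. There, $e^{-x}\ge1-x$ gives $g\ge0$. By equicontinuity, $g\ge-\varepsilon/4$ outside an interval $[1/\ell,\ell]$ that does not depend on $\nu$.

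The batch average of $g(\lambda_q(z'))$ is at most $-3\varepsilon/4$. So at least a fraction $\varepsilon/(2+2\Gamma)$ of the queries have $\lambda_q(z')\in[1/\ell,\ell]$. Expose the $k$ groups assigned to $z'$ one at a time. Each has conditional probability at least a positive constant of having three such donors and counts $(1,1,1)$. Thus $E_{\rm ins}$ occurs with high probability.

With high probability, then, $E_{\rm bad}$ fails and the scheduler commits to some $\hat z\ge z'$. Raising the threshold only adds draws, so $R(H_{\hat z})\le R(H_{z'})\le R(H_z)+\varepsilon/4$. The exceptional event, the budget constraint and the $o(m)$ queries outside $\mathcal M$ add at most $\varepsilon/2$ for large $m$. This proves part 2. ∎

### B.6 Proof of Corollary 1

Under any scheduler, the expected number of drawn ranks in $[u,1)$ is at most $mN(1-u)$. Hence $\frac1m\sum_qP[U_q^*<u]\ge(1-N(1-u))_+$, which gives $R\ge R_{\rm RS}$.

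Uniformly over $\mathcal V$,
$$R_{\rm RS}=\int e^h(1-h)_+\,\nu(dh)+o(1).$$
The integrand is below one for $h>0$. By compactness, the integral is at most $1-c_4$ for some $c_4=c_4(\Gamma)>0$.

Suppose all scales agree. For $\delta\in(0,1)$, choose $z$ with common rate $\lambda=1+\delta$, and put $\sigma=\delta/4$. Then $\kappa(\lambda)\le\sigma+1/\lambda\le1-\delta/4$. Removing the minimum number of draws only increases the error. The formula for capped RS in Appendix B.1 therefore gives
$$r_\nu(\lambda)\le\int_{h\le\lambda}e^h\Big(1-h\,\frac{1-e^{-\lambda L}}\lambda\Big)d\nu+\int_{h>\lambda}e^{-h(L-1)}d\nu.$$
As $\delta\to0$ and $L\to\infty$, the integrand converges to $e^h(1-h)_+$ uniformly in $h$. Choose $\delta$ and $L$ so that the difference is at most $\min\{c_4/2,\varepsilon/4\}$.

For large $N$, the threshold $z$ is then $\varepsilon'$-good for all regular curves, where $\varepsilon'=\min\{\delta/8,c_4/4,\varepsilon/2\}$. Theorem 4, applied with $\varepsilon'$ and with $\mathcal T$ the set of all regular curves, completes the proof. ∎

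### B.7 Proof of Proposition 1

Suppose $R_q(\mathbf Q)\le1-\gamma$, and that every $R_r$ is at most $1+\varepsilon$ everywhere. Lemma 2 gives $R_q(\theta)\le1-\gamma/2$ on $B$.

Let $Z_1,\dots,Z_m$ be independent with law $h\,\nu(dh)/\mu$. By (4) and Markov's inequality, there is $\ell=\ell(m,\Gamma)$ with $P[\max_rZ_r\le\ell]\ge1/2$. Let $Y$ be independent and uniform on $[-1,\ell]^m$, and put $\theta^{(r)}=Y-Z+Z_r\mathbf e_r$. This vector does not depend on $Z_r$.

Applying $e^{-x}\ge1-x$ in (3) gives
$$\mathbb E\,R_r(\theta^{(r)})\ge1-\mu\,\mathbb E\big[\mathbb E_{Y-Z}[t_r]-1\big].$$
The inner expectation uses the same batch for every $r$. Summing and using the budget yields $\sum_r\mathbb E\,R_r(\theta^{(r)})\ge m$.

On the other hand, $P[\theta^{(q)}\in B]\ge\frac12\big(b/(\ell+1)\big)^m$. Therefore
$$m\le m(1+\varepsilon)-\frac\gamma4\Big(\frac b{\ell+1}\Big)^m,$$
which is false for a sufficiently small $\varepsilon=\varepsilon(m,\gamma,\Gamma)>0$. ∎
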